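# Exact programmability of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of quantum channels is programmable if one fixed processor realizes each member from a suitable program state. We determine when this is possible for analytic families and separable program spaces. The positivity constraints of the problem can always be met, so only a system of linear equations remains. For a single parameter this system defines an index $m\in\{1,2,\dots,\infty\}$. The parameter beats the standard quantum limit precisely when $m=1$, and it is exactly programmable precisely when $m=\infty$. All intermediate values occur, though not for qubit channels. For finite $m$, optimal programs with error $\epsilon$ have Fisher information of order $\epsilon^{-1/m}$ and size $(\frac1{2m}+o(1))\log(1/\epsilon)$ qubits. As an application we obtain a necessary and sufficient form of the Wigner–Araki–Yanase theorem, together with the order of the coherence cost of every channel.

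## I. Introduction

Programming is a basic way of reducing a question about quantum channels to a question about quantum states. Suppose that each channel $\mathcal E_\theta$ of a family is obtained by feeding a state $\sigma_\theta$ to a processor that does not depend on $\theta$. Then whatever can be done with $N$ uses of the channel can be done with $N$ copies of the state. Nielsen and Chuang showed that distinct unitary channels need orthogonal programs [1]. Hillery, Ziman and Bužek asked which one-parameter families of noisy channels have a processor. They found that phase damping has a finite-dimensional one and amplitude damping does not [2].

Ji, Wang, Duan, Feng and Ying brought this idea into estimation theory [3]. They proved that a programmable parameter obeys the standard quantum limit $1/\sqrt N$, and deduced that depolarizing noise destroys the Heisenberg scaling $1/N$. Amplitude damping was the one common qubit family to which their criterion did not apply. They closed by asking how powerful the criterion is, and which parameters can be estimated faster than the standard limit.

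The second question has since been answered at the level of Fisher information, by the Hamiltonian-not-in-Kraus-span condition [4]–[6]. That condition involves only first derivatives, as do the local simulation methods of [7], [8]. Much less is known about exact programs. They exist for channels covariant under an irreducible input representation [9]. Recently Liu and Han treated finite lists of channels [10]. They showed that a list has pairwise nonorthogonal programs if and only if, for every pair, the identity lies in the span of the cross products of Kraus operators. This span also appears in the theory of perfect discrimination [11]. Their construction makes all overlaps small, whereas an estimation bound needs a continuum of programs with overlaps close to one. For approximate programs, the optimal size is known for unitary families, where it is $\frac12\log(1/\epsilon)$ qubits per parameter to leading order [12], [13].

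In this paper we will characterize exact programmability of analytic families. The no-programming argument leads to a linear equation for a matrix-valued kernel, which in addition must be positive definite. We will show that the last requirement is no restriction. A local analytic solution of the linear equation always yields an exact program with finite Fisher information, and the same program states serve for all families. We allow the program register to be a harmonic oscillator, which does not affect the criterion of [3]. With such a register, amplitude damping is programmable.

For one parameter we will go further. The order $m$ to which the equation can be solved is the same at all points outside a discrete set. If $m=\infty$, the family is exactly programmable, and $O(\log\log(1/\epsilon))$ qubits suffice for error $\epsilon$. If $m<\infty$, no exact program exists, continuous or not, and we will find the growth of both the Fisher information and the size of optimal approximate programs. This answers the first question of [3]. Away from the discrete set, programmability explains every failure of Heisenberg scaling for qubit channels. In higher dimensions there is an infinite hierarchy of parameters that it does not explain.

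The same index decides when a channel can be realized under an additive conservation law. The Wigner–Araki–Yanase (WAY) theorem [14] and its extensions [15]–[19] give obstructions, and sharp costs for classes such as unitaries. A tight characterization of the coherence cost of all Gibbs-preserving channels was posed as a problem in [18]. We will give a necessary and sufficient condition for exact realization, and the order of the cost, for every finite-dimensional channel.

Section II fixes the notation. Section III reviews the no-programming argument and treats amplitude damping. Section IV characterizes smooth exact programs for any number of parameters. Section V introduces the index and proves the main theorem. Sections VI and VII apply it to estimation and to conservation laws.

## II. Notations and backgrounds

We write $\mathbb M_n$ for the complex $n\times n$ matrices. The operator, trace, Hilbert–Schmidt and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and logarithms are binary. The letters $c,C$ denote positive constants that may depend on the family and the parameter range, but not on the error or the program. We write $f\asymp g$ for $cg\le f\le Cg$.

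### A. Families of channels and their estimation

Consider channels from $\mathbb C^d$ to $\mathbb C^{d'}$,
$$\mathcal E_\theta(\rho)=\sum_{i=1}^r K_i(\theta)\rho K_i(\theta)^\dagger ,$$
where $\theta$ ranges over an open connected set $\Theta\subset\mathbb R^p$. The family is *regular* if the $K_i$ are real analytic and are linearly independent at every $\theta$. A family with an analytic Choi matrix has this form near any point where the Choi rank is locally constant.

Let $V_\theta=\sum_iK_i(\theta)\otimes|i\rangle$ be the Stinespring isometry. Our main object is the linear map $\Phi_{s,t}:\mathbb M_r\to\mathbb M_d$ given by
$$\Phi_{s,t}(X)=V_s^\dagger(I\otimes X)V_t=\sum_{i,j}X_{ij}K_i(s)^\dagger K_j(t). \tag{1}$$
It satisfies $\Phi_{t,t}(I)=I$ and $\Phi_{s,t}(X)^\dagger=\Phi_{t,s}(X^\dagger)$. The range $\mathcal S_t$ of $\Phi_{t,t}$ is the *Kraus span* of $\mathcal E_t$.

For $p=1$ the following is known [4]–[6]. The largest quantum Fisher information at $t$ obtainable from $N$ uses, with ancillas and adaptive control, is of order $N^2$ if
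$$V_t'^\dagger V_t\notin\mathcal S_t , \tag{2}$$
and is $O(N)$ otherwise. Borrowing the terms of [3], we call the parameter *superefficient* at $t$ in the first case and *inefficient* in the second. We use this result only to interpret ours.

### B. Programs and their cost

A *program with error $\epsilon$* on a set $\Theta_0\subset\Theta$ consists of a separable Hilbert space $\mathcal P$, states $\sigma_\theta$ on $\mathcal P$, and a channel $\mathcal G$, the processor, such that
$$\|\mathcal G(\,\cdot\otimes\sigma_\theta)-\mathcal E_\theta\|_\diamond\le\epsilon\qquad(\theta\in\Theta_0).$$
No continuity in $\theta$ is assumed. The program is *exact* if $\epsilon=0$. It is *smooth* if $\sigma_\theta=|\psi_\theta\rangle\langle\psi_\theta|$ with $\psi_\theta$ infinitely differentiable in norm.

When $\Theta_0$ is an interval, the *Fisher information* of a program is the least $J\in[0,\infty]$ such that
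$$\arccos F(\sigma_s,\sigma_t)\le\tfrac12\sqrt J\,|s-t|\qquad(s,t\in\Theta_0). \tag{3}$$
For a smooth program this is the supremum of the usual quantum Fisher information, and $J\le4\sup_\theta\|\psi_\theta'\|^2$.

If $J<\infty$, the fidelity of $\sigma_s^{\otimes N}$ and $\sigma_t^{\otimes N}$ stays bounded away from zero for $|s-t|=1/\sqrt N$. An exact program with finite $J$ therefore enforces the standard quantum limit. This is the criterion of [3], and it does not need the finite dimension of $\mathcal P$ assumed there.

## III. A review of the no-programming argument

### A. The programming equation

The arguments of [1], [2] rest on the fact that a processor preserves inner products. We need a version that allows errors and mixed programs.

Fix a program with error $\epsilon$ for a regular family. Let $W:\mathbb C^d\otimes\mathcal P\to\mathbb C^{d'}\otimes\mathcal Q$ be a Stinespring isometry of the processor. Let $\psi_\theta\in\mathcal P\otimes\mathcal R$ be any purifications of the $\sigma_\theta$, with $\mathcal R$ separable and $\dim\mathcal R\ge r$. Put $\widetilde V_\theta\xi=(W\otimes I)(\xi\otimes\psi_\theta)$.

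**Lemma 1.** *There are isometries $A_\theta:\mathbb C^r\to\mathcal Q\otimes\mathcal R$ with*
$$\|\widetilde V_\theta-(I\otimes A_\theta)V_\theta\|\le\sqrt{d\epsilon}. \tag{4}$$
*For every contraction $U$ on $\mathcal R$ they satisfy*
$$\big\|\Phi_{s,t}\big(A_s^\dagger(I\otimes U)A_t\big)-\langle\psi_s|I\otimes U|\psi_t\rangle I\big\|\le2\sqrt{d\epsilon}. \tag{5}$$
*For $s,t$ in a fixed compact subset of $\Theta$ they also satisfy*
$$\|A_s^\dagger A_t-I\|\le C\big(\|\psi_s-\psi_t\|+|s-t|+\sqrt\epsilon\big). \tag{6}$$

*Proof.* The normalized Choi states of $\mathcal E_\theta$ and of the implemented channel have fidelity $F\ge1-\epsilon/2$. They are purified by $V_\theta/\sqrt d$ and $\widetilde V_\theta/\sqrt d$, read as vectors. Uhlmann's theorem gives an isometry $A_\theta$ with $\|\widetilde V_\theta-(I\otimes A_\theta)V_\theta\|_2^2=2d(1-F)\le d\epsilon$. This proves (4).

Since $\widetilde V_s^\dagger(I\otimes U)\widetilde V_t=\langle\psi_s|I\otimes U|\psi_t\rangle I$, applying (4) twice gives (5).

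By (4) again,
$$\|(I\otimes(A_s-A_t))V_t\|\le\|\psi_s-\psi_t\|+\|V_s-V_t\|+2\sqrt{d\epsilon}.$$
For any $Y$ we have $\|(I\otimes Y)V_t\|_2^2=\operatorname{tr}(Y^\dagger Y\omega_t)$, where $\omega_t=\operatorname{tr}_{\rm out}V_tV_t^\dagger$. The matrix $\omega_t$ is positive definite because the Kraus operators are independent. Hence $\|A_s-A_t\|$ obeys the bound in (6), and $\|A_s^\dagger A_t-I\|\le\|A_s-A_t\|$. ∎

For an exact program with nonzero overlaps, $M(s,t)=A_s^\dagger A_t/\langle\psi_s|\psi_t\rangle$ therefore solves
$$\boxed{\ \Phi_{s,t}\big(M(s,t)\big)=I,\qquad M(t,t)=I.\ } \tag{7}$$
We call (7) the *programming equation*. It is linear in $M$. It omits the fact that $A_s^\dagger A_t$ and $\langle\psi_s|\psi_t\rangle$ are positive definite kernels.

### B. Amplitude damping is programmable

The amplitude damping channel has Kraus operators $|0\rangle\langle0|+x|1\rangle\langle1|$ and $\sqrt{1-x^2}\,|0\rangle\langle1|$, where $x=\sqrt{1-\theta}$ and $0<\theta<1$. Take as program the geometric state
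$$\varphi_x=\sqrt{1-x^2}\,\sum_{n\ge0}x^n|n\rangle . \tag{8}$$
Let $|\bot\rangle$ be an additional basis state of the discarded register, and define an isometry by
$$W|0\rangle|n\rangle=|0\rangle|n\rangle,\qquad W|1\rangle|n+1\rangle=|1\rangle|n\rangle,\qquad W|1\rangle|0\rangle=|0\rangle|\bot\rangle .$$
Then $W|0\rangle\varphi_x=|0\rangle\varphi_x$ and $W|1\rangle\varphi_x=x|1\rangle\varphi_x+\sqrt{1-x^2}\,|0\rangle|\bot\rangle$. Discarding the second register gives amplitude damping exactly. The Fisher information is locally bounded, since $\|d\varphi_x/dx\|=1/(1-x^2)$.

The construction works because $\varphi_x$ is an eigenvector of the backward shift with eigenvalue $x$. Thus a fixed operator can multiply an amplitude by the unknown parameter. The next section uses this property for arbitrary families.

## IV. Exact programmability is a linear problem

### A. Positivity can always be achieved

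For $x\in(-1,1)^p$ write $\varphi_x=\varphi_{x_1}\otimes\cdots\otimes\varphi_{x_p}$. The next lemma holds for any family of isometries $V_\theta$, whether or not the Kraus operators are independent.

**Lemma 2.** *Suppose that $M$ solves (7) for $s,t\in\theta_0+h(-1,1)^p$, and that*
$$M(\theta_0+hx,\theta_0+hy)=I+\sum_{\alpha,\beta\in\mathbb N^p}C_{\alpha\beta}\,x^\alpha y^\beta,\qquad\sum_{\alpha,\beta}\|C_{\alpha\beta}\|\le1. \tag{9}$$
*Then the states $\varphi_{(\theta-\theta_0)/h}$ form an exact program on this cube.*

*Proof.* Let $S_1,\dots,S_p$ be the backward shifts on $\mathcal P=\ell^2(\mathbb N^p)$. Then $\|S^\alpha\|\le1$ and $S^\alpha\varphi_x=x^\alpha\varphi_x$. On $\mathbb C^r\otimes\mathcal P$ define
$$B=\sum_{\alpha,\beta}C_{\alpha\beta}\otimes(S^\alpha)^\dagger S^\beta,\qquad\Omega=I+\tfrac12(B+B^\dagger).$$
By (9), $\|B\|\le1$, so $\Omega\ge0$.

For $s=\theta_0+hx$ define $A_s:\mathbb C^r\to\mathbb C^r\otimes\mathcal P$ by $A_sv=\Omega^{1/2}(v\otimes\varphi_x)$. With $t=\theta_0+hy$ we obtain
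$$A_s^\dagger A_t=\langle\varphi_x|\varphi_y\rangle\,\tfrac12\big(M(s,t)+M(t,s)^\dagger\big).$$
Setting $s=t$ shows that $A_t$ is an isometry. Both $M(s,t)$ and $M(t,s)^\dagger$ are mapped to $I$ by $\Phi_{s,t}$, so
$$V_s^\dagger(I\otimes A_s^\dagger A_t)V_t=\langle\varphi_x|\varphi_y\rangle I .$$
The assignment
$$\xi\otimes\varphi_x\longmapsto(I\otimes A_s)V_s\,\xi$$
thus preserves inner products. The $\varphi_x$ span a dense subspace of $\mathcal P$, so the assignment extends to an isometry $W$ on $\mathbb C^d\otimes\mathcal P$ that does not depend on the parameter. The processor applies $W$ and discards $\mathbb C^r\otimes\mathcal P$. Since $A_s$ is an isometry, the resulting channel is $\mathcal E_s$. ∎

The idea of making a Hermitian kernel positive definite by multiplying it with a fixed kernel comes from the theorems of Quillen and of Catlin and D'Angelo [20]. Here the multiplier is the Szegő kernel $\prod_a(1-x_ay_a)^{-1}$. Building an isometry from two equal Gram kernels is standard, and is also the last step of the construction in [10].

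Every solution of (7) that is analytic at $(\theta_0,\theta_0)$ satisfies (9) for small $h$. Indeed $C_{00}=0$, and by Cauchy's estimates the sum in (9) is $O(h)$.

### B. A criterion for any number of parameters

**Theorem 1.** *For a regular family and a point $\theta_0\in\Theta$, the following are equivalent.*

1. *There is a smooth exact program on a neighborhood of $\theta_0$.*
2. *Equation (7) has a solution in formal power series at $(\theta_0,\theta_0)$.*
3. *Equation (7) has an analytic solution near $(\theta_0,\theta_0)$.*
4. *For some $h>0$, the states $\varphi_{(\theta-\theta_0)/h}$ form an exact program near $\theta_0$.*

*Proof.* Assume 1). By (4), $\widetilde V_\theta=\sum_iK_i(\theta)\otimes A_\theta|i\rangle$. The left side is smooth and the $K_i$ are independent, so $A_\theta$ is smooth. Hence $A_s^\dagger A_t/\langle\psi_s|\psi_t\rangle$ is a smooth solution near $(\theta_0,\theta_0)$. Its Taylor series gives 2).

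Assume 2). The condition $M(t,t)=I$ means that $M=I+\sum_a(s_a-t_a)M_a$. Equation (7) becomes
$$\sum_a(s_a-t_a)\,\Phi_{s,t}(M_a)=I-\Phi_{s,t}(I).$$
Let $\mathcal O$ be the ring of convergent power series at $(\theta_0,\theta_0)$, with maximal ideal $\mathfrak m$. As the $M_a$ range over matrices with entries in $\mathcal O$, the left side ranges over a submodule $L\subset\mathcal O^{d^2}$. Truncating a formal solution shows that the right side belongs to $L+\mathfrak m^k\mathcal O^{d^2}$ for every $k$. The ring $\mathcal O$ is local and Noetherian, so Krull's intersection theorem gives $\bigcap_k(L+\mathfrak m^k\mathcal O^{d^2})=L$ [21]. This proves 3).

Lemma 2 shows that 3) implies 4), and 4) clearly implies 1). ∎

Local programs can be joined. Suppose that $\psi^j_\theta$ is an exact program on an open set containing the support of a smooth real function $\chi_j$, and that $\sum_j\chi_j^2=1$. Then
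$$\Psi_\theta=\sum_j\chi_j(\theta)\,|j\rangle\otimes\psi_\theta^j \tag{10}$$
is an exact program: the processor measures $j$ and runs the $j$th local processor. So if the conditions of Theorem 1 hold at each point of a compact set, that set has a smooth exact program.

## V. The index of a parameter and the cost of its programs

From now on $\Theta$ is an open interval, unless stated otherwise. We will remove the smoothness assumption on the program and determine what happens when (7) has no solution.

### A. The index

Let $m(t)$ be the supremum of the integers $k\ge1$ for which there are $X_1,\dots,X_{k-1}\in\mathbb M_r$ with
$$\Phi_{t+z,t}\big(I+zX_1+\dots+z^{k-1}X_{k-1}\big)=I+O(z^k)\qquad(z\to0). \tag{11}$$
For each $k$ this is a finite linear system whose coefficients come from derivatives of the Kraus operators at $t$. For $k=2$ it reads $V_t'^\dagger V_t+\Phi_{t,t}(X_1)=0$. By (2), the parameter is superefficient at $t$ if and only if $m(t)=1$.

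**Lemma 3.** *For a regular family there is an $m\in\{1,2,\dots,\infty\}$ such that the following hold near $(\theta,\theta)$, for all $\theta$ outside a set with no accumulation point in $\Theta$.*

*(a) There are analytic $M$ and $R$ with $M(t,t)=I$ and*
$$\Phi_{s,t}(M(s,t))=I+(s-t)^mR(s,t). \tag{12}$$
*The last term is absent if $m=\infty$.*

*(b) If $m<\infty$, there are linear functionals $\ell_{s,t}$ on $\mathbb M_r$, analytic in $(s,t)$, with $\ell_{t,t}(I)=1$ and*
$$|s-t|^m\,|\ell_{s,t}(X)|\le C\,\|\Phi_{s,t}(X)-gI\|\qquad(X\in\mathbb M_r,\ g\in\mathbb C). \tag{13}$$

*Wherever (a) and (b) hold, $m(\theta)=m$.*

*Proof.* Put $z=s-t$. Let $\mathcal A$ be the ring of quotients $f/g$ of complex-valued real analytic functions on $\Theta\times\Theta$, with $g$ not identically zero on the diagonal. An analytic function that vanishes on the diagonal is divisible by $z$. Hence every nonzero element of $\mathcal A$ is a unit times a power of $z$, and $\mathcal A$ is a principal ideal domain.

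Let $\Phi^0_{s,t}(X)$ be the traceless part of $\Phi_{s,t}(X)$. The Smith normal form of $\Phi^0$ over $\mathcal A$ gives
$$\Phi^0_{s,t}(X)=\sum_{j:\,k_j<\infty}z^{k_j}\,\ell^j_{s,t}(X)\,B_j(s,t). \tag{14}$$
Here $\ell^1,\dots,\ell^{r^2}$ form a basis of the linear functionals on $\mathcal A^{r^2}$, each $k_j$ lies in $\{0,1,\dots,\infty\}$, and the $B_j$ are part of a basis of $\mathcal A^{d^2}$.

These two bases and their duals involve finitely many denominators. We exclude the zeros of these denominators on the diagonal. We also exclude the zeros of those functions $t\mapsto\ell^j_{t,t}(I)$ that do not vanish identically. The excluded set has no accumulation point in $\Theta$. Near each remaining $(\theta,\theta)$, both bases and their duals are analytic. Define
$$m=\min\{k_j:\ \ell^j_{t,t}(I)\not\equiv0\}.$$
The set is nonempty because the $\ell^j$ form a basis. Since $\Phi^0_{t,t}(I)=0$ and the $B_j$ are independent, $m\ge1$.

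For (a), define $M_0$ by $\ell^j_{s,t}(M_0(s,t))=\ell^j_{t,t}(I)$ for all $j$. It is analytic and $M_0(t,t)=I$. By (14), $\Phi_{s,t}(M_0)=g(s,t)I+z^mR_0(s,t)$, with $g,R_0$ analytic and $g(t,t)=1$. Take $M=M_0/g$.

For (b), choose $j$ attaining the minimum and put $\ell_{s,t}=\ell^j_{s,t}/\ell^j_{t,t}(I)$. Applying the functional dual to $B_j$ to (14) gives $|z|^m|\ell_{s,t}(X)|\le C\|\Phi^0_{s,t}(X)\|$. This implies (13), because subtracting $gI$ does not change the traceless part.

Finally, Taylor expansion of (12) in $s$ gives $m(\theta)\ge m$. If $m<\infty$, a solution of (11) with $k=m+1$ would force $\ell_{\theta,\theta}(I)=0$ by (13). Hence $m(\theta)=m$. ∎

We call $m$ the *index* of the family. A point at which (a) and (b) hold is called *ordinary*.

### B. The main theorem

Let $\Theta_0$ be a compact interval of positive length consisting of ordinary points. Among programs with error $\epsilon$ on $\Theta_0$, let $J(\epsilon)$ be the infimum of the Fisher information and $D(\epsilon)$ the least dimension of $\mathcal P$.

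**Theorem 2.** *A regular one-parameter family has an exact program if and only if its index is infinite. More precisely, the following hold as $\epsilon\to0$.*

1. *If $m=\infty$, there is a smooth exact program on $\Theta_0$. Moreover $J(\epsilon)=O(1)$ and $D(\epsilon)=O(\log(1/\epsilon))$.*
2. *If $m<\infty$, no uncountable subset of $\Theta$ has an exact program, and*
$$J(\epsilon)\asymp\epsilon^{-1/m},\qquad c\,\epsilon^{-1/(2m)}\le D(\epsilon)\le C\,\epsilon^{-1/(2m)}\log(1/\epsilon). \tag{15}$$

The proof occupies the next three subsections.

### C. A little noise absorbs the remainder

We first prove the upper bounds. Suppose that $m<\infty$, and consider
$$\mathcal E^\epsilon_\theta(\rho)=(1-\epsilon)\mathcal E_\theta(\rho)+\epsilon\operatorname{tr}(\rho)\,I/d' .$$
This channel is within $2\epsilon$ of $\mathcal E_\theta$, and it is programmable by [3]. We will construct a program for it whose cost reflects the index.

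Its Kraus operators are $\sqrt{1-\epsilon}\,K_i(\theta)$ and $\sqrt\epsilon\,L_b$, where the $L_b$ are the $d'\times d$ matrix units divided by $\sqrt{d'}$. Let $\Phi^\epsilon$ be the corresponding map (1).

Take $M$ and $R$ from (12). Define an analytic matrix $Y(s,t)$ by the expansions
$$K_i(s)R(s,t)=\sum_bY_{ib}(s,t)L_b .$$
Then $\sum_{i,b}Y_{ib}K_i(s)^\dagger L_b=R$. With $z=s-t$, put
$$M^\epsilon=\begin{bmatrix}M&-\sqrt{(1-\epsilon)/\epsilon}\;z^mY\\[2pt]0&I\end{bmatrix}.$$
We have $M^\epsilon(t,t)=I$ and
$$\Phi^\epsilon_{s,t}(M^\epsilon)=(1-\epsilon)(I+z^mR)-(1-\epsilon)z^mR+\epsilon I=I .$$
Thus $M^\epsilon$ solves the programming equation of the noisy family.

By compactness there is an $h_0>0$ with the following property. For each $\theta_0$ within $h_0$ of $\Theta_0$, we can choose $M$ and $Y$ that extend holomorphically to the polydisc of radius $h_0$ about $(\theta_0,\theta_0)$, with a bound independent of $\theta_0$. For $h\le h_0/2$, Cauchy's estimates then bound the sum in (9) for $M^\epsilon$ by
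$$C\big(h+h^m/\sqrt\epsilon\big).$$
Choose $h=c\,\epsilon^{1/(2m)}$ with $c$ small. Lemma 2 now programs $\mathcal E^\epsilon_\theta$ exactly on each interval $(\theta_0-h,\theta_0+h)$. If $m=\infty$, we use $M$ itself and add no noise. The same conclusion then holds for $\mathcal E_\theta$ with a constant $h$.

Fix a smooth real function $\chi$ supported in $[-\frac12,\frac12]$ with $\sum_{j\in\mathbb Z}\chi(x-j/2)^2=1$. Joining the local programs as in (10) gives
$$\Psi_\theta=\sum_j\chi(\theta/h-j/2)\,|j\rangle\otimes\varphi_{\theta/h-j/2}. \tag{16}$$
At most two terms are nonzero for each $\theta$, and they involve $\varphi_x$ only for $|x|\le\frac12$. Hence $\|\Psi_\theta'\|\le C/h$ and $J\le C/h^2$.

Only $O(1/h)$ labels $j$ occur on $\Theta_0$. Replacing each $\varphi_x$ by its normalized projection on the first $n$ levels adds at most $2^{1-n}$ to the error. Taking $n=\lceil\log(1/\epsilon)\rceil$ gives error at most $4\epsilon$ in dimension $O(h^{-1}\log(1/\epsilon))$. Rescaling $\epsilon$ proves all the upper bounds in Theorem 2.

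When $m=\infty$, the whole of $\Theta$ also has an exact program. It is a countable union of intervals like $\Theta_0$ and of single points, and we take the direct sum of their programs.

### D. Lower bounds on the Fisher information

Let $m<\infty$. Combining (5) and (13), any program with error $\epsilon$ satisfies
$$\big|\ell_{s,t}\big(A_s^\dagger(I\otimes U)A_t\big)\big|\le\frac{C\sqrt\epsilon}{|s-t|^m} \tag{17}$$
for all contractions $U$ and all distinct $s,t$ near an ordinary point.

Suppose first that an uncountable set has an exact program. Discard its countably many nonordinary points. The pairs $(\theta,\psi_\theta)$ form an uncountable subset of a separable metric space, so one of them is not isolated. That is, there are $s_n\to t$ with $s_n\ne t$ and $\psi_{s_n}\to\psi_t$. By (6), $A_{s_n}^\dagger A_t\to I$, and therefore $\ell_{s_n,t}(A_{s_n}^\dagger A_t)\to1$. By (17) these numbers are zero for large $n$, a contradiction.

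Next take a program with error $\epsilon$ and Fisher information $J<\infty$ on $\Theta_0$. Fix an interior point $t$ and put $s=t+\gamma/\sqrt{J+1}$, where $\gamma$ is a small constant. By (3) and Uhlmann's theorem, the purifications can be chosen with $\|\psi_s-\psi_t\|\le\gamma$. Then (6) gives $\|A_s^\dagger A_t-I\|\le C(\gamma+\sqrt\epsilon)$.

For small $\gamma$ and $\epsilon$ it follows that $|\ell_{s,t}(A_s^\dagger A_t)|\ge\frac12$. Now (17) yields $(\gamma/\sqrt{J+1})^m\le C\sqrt\epsilon$, which proves $J(\epsilon)\ge c\,\epsilon^{-1/m}$.

### E. Lower bound on the dimension

We will build a matrix with large trace and small Hilbert–Schmidt norm, and approximate it by a matrix of rank $O(\dim\mathcal P)$.

Let $\dim\mathcal P=D$. We may take $\dim\mathcal Q\le dd'D$ and $\mathcal R$ finite-dimensional. Fix an interior point $\theta_0$ of $\Theta_0$. By analyticity there is a constant $h_1>0$ such that, on the interval $|\theta-\theta_0|\le h_1/2$ inside $\Theta_0$, the bound (17) holds and
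$$\ell_{\theta_0+h_1x,\,t}(X)=\sum_{k\ge0}x^k\operatorname{tr}\big(XN_k(t)\big),\qquad\|N_k(t)\|\le C. \tag{18}$$
In this interval choose points $\theta_a=\theta_0+h_1x_a$, $a=1,\dots,n$, with spacing $\epsilon^{1/(2m)}$. We have $|x_a|\le\frac12$, and we can take $n\ge c\,\epsilon^{-1/(2m)}$.

For a basis vector $|u\rangle$ of $\mathcal R$ put $A_{a,u}=(I\otimes\langle u|)A_{\theta_a}$, a map from $\mathbb C^r$ to $\mathcal Q$. Define
$$\Gamma_{(a,u),(b,v)}=\ell_{\theta_a,\theta_b}\big(A_{a,u}^\dagger A_{b,v}\big),$$
and regard $\Gamma$ as an $n\times n$ array of blocks $\Gamma_{ab}$. Each diagonal block has trace $\ell_{\theta_a,\theta_a}(I)=1$. By duality of the trace and operator norms,
$$\|\Gamma_{ab}\|_1=\max_{\|U\|\le1}\big|\ell_{\theta_a,\theta_b}\big(A_{\theta_a}^\dagger(I\otimes U)A_{\theta_b}\big)\big| .$$
This is at most $C$ when $a=b$. By (17) it is at most $C|a-b|^{-m}$ otherwise. Since $\sum_{k\ge1}k^{-2m}$ converges,
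$$\operatorname{tr}\Gamma=n,\qquad\|\Gamma\|_2^2\le Cn. \tag{19}$$

By (18), $\Gamma=\sum_kE_k^\dagger F_k$, where $E_k$ has columns $x_a^kA_{a,u}$ and $F_k$ has columns $A_{b,v}N_k(\theta_b)$. These columns are vectors in a Hilbert–Schmidt space of dimension $r\dim\mathcal Q\le CD$. As $\sum_u\|A_{a,u}\|_2^2=r$, we get
$$\operatorname{rank}(E_k^\dagger F_k)\le CD,\qquad\|E_k^\dagger F_k\|_1\le\|E_k\|_2\|F_k\|_2\le Cn\,2^{-k}.$$
Choose a constant $k_0$ such that the terms with $k\ge k_0$ have total trace norm at most $n/2$. Let $\Pi$ project onto the range of $\sum_{k<k_0}E_k^\dagger F_k$, so that $\operatorname{rank}\Pi\le CD$. By (19),
$$n=\operatorname{tr}(\Pi\Gamma)+\operatorname{tr}\big((I-\Pi)\Gamma\big)\le\|\Pi\|_2\|\Gamma\|_2+\frac n2\le C\sqrt{Dn}+\frac n2 .$$
Hence $D\ge cn$. This completes the proof of Theorem 2. ∎

### F. The bound for infinite index cannot be improved

For amplitude damping, $D(\epsilon)\asymp\log(1/\epsilon)$. The lower bound is a robust form of the eigenvector argument that Liu and Han used for finite lists [10].

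Given a program of dimension $D$, define the contractions $W_i=(\langle i|\otimes I)W(|i\rangle\otimes I)$ from $\mathcal P$ to $\mathcal Q$. Put $\delta=\sqrt{2\epsilon}$. Let $a$ be the image under $A_\theta$ of the basis vector labeling the diagonal Kraus operator.

By (4), $\widetilde V_\theta|0\rangle$ is within $\delta$ of $|0\rangle\otimes a$. Applying $W^\dagger$ shows that $\psi_\theta$ is within $\delta$ of $(W_0^\dagger\otimes I)a$. Also by (4), $(W_1\otimes I)\psi_\theta$ is within $\delta$ of $xa$. So $xI-W_0^\dagger W_1$ has a singular value at most $2\delta$. Its norm is at most $2$, and therefore
$$|\det(xI-W_0^\dagger W_1)|\le2^D\delta$$
for all $x$ in an interval of some fixed length $\lambda\in(0,1)$. By Chebyshev's theorem, a monic polynomial of degree $D$ has maximum modulus at least $2(\lambda/4)^D$ on such an interval. Thus $D\ge c\log(1/\epsilon)$.

## VI. How far the no-go criterion reaches

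Table I summarizes the three types of parameter, on intervals of ordinary points. The criterion of [3] covers exactly the last row. In this section we compute the index for several classes of channels.

| Index | Superefficient | Exact program | $J(\epsilon)$ | Program qubits |
|---|---|---|---|---|
| $m=1$ | Yes | No | $\asymp\epsilon^{-1}$ | $(\frac12+o(1))\log\frac1\epsilon$ |
| $1<m<\infty$ | No | No | $\asymp\epsilon^{-1/m}$ | $(\frac1{2m}+o(1))\log\frac1\epsilon$ |
| $m=\infty$ | No | Yes | $O(1)$ | at most $\log\log\frac1\epsilon+O(1)$ |

*Table I. Parameters classified by their index.*

### A. A phase followed by noise

Let $\mathcal N$ be a channel with Kraus span $\mathcal S$, let $H$ be Hermitian, and consider
$$\mathcal E_\theta(\rho)=\mathcal N(e^{i\theta H}\rho e^{-i\theta H}).$$
Here $\Phi_{s,t}(X)=e^{-isH}\Phi_{0,0}(X)e^{itH}$. Equation (11) becomes $\Phi_{0,0}(X_j)=(iH)^j/j!$ for $j<k$, so
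$$m=\min\{k\ge1:\ H^k\notin\mathcal S\}, \tag{20}$$
with $\min\emptyset=\infty$. The phase is inefficient when $\mathcal S$ contains $H$. It is programmable when $\mathcal S$ contains all powers of $H$, or equivalently all its spectral projections.

Every index occurs. Given an integer $n\ge1$, take $H=\sum_{k=0}^nk|k\rangle\langle k|$. Let $\mathcal N$ be the measurement with the $2n$ rank-one effects $|w_{k,\pm}\rangle\langle w_{k,\pm}|$, where
$$w_{k,\pm}=\frac{\sqrt{n-k}\,|k\rangle\pm\sqrt{k+1}\,|k+1\rangle}{\sqrt{2n}},\qquad0\le k<n. \tag{21}$$
The effects sum to $I$, and $\mathcal S$ is their span. Each of them is orthogonal to
$$Z=\sum_k(-1)^k\binom nk|k\rangle\langle k| .$$
Adding the two effects with the same $k$ gives $n$ independent diagonal matrices. Hence $\mathcal S$ contains exactly those diagonal matrices that are orthogonal to $Z$. Now $\operatorname{tr}(ZH^j)$ vanishes for $j<n$ and equals $(-1)^nn!$ for $j=n$, the identity that also underlies binomial codes [22]. So the index is $n$.

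For $n=1$ this is, up to a change of basis and of scale, the rotating projective measurement shown to be superefficient in [3]. For $n\ge2$ the parameter is inefficient and has no exact program.

### B. Channels with full Kraus span are locally programmable

**Theorem 3.** *A channel has an exactly programmable neighborhood in the set of all channels from $\mathbb C^d$ to $\mathbb C^{d'}$ if and only if its Kraus span is $\mathbb M_d$.*

*Proof.* Suppose the span is full. Represent the channel by the $dd'$ Kraus operators read off from the square root of its Choi matrix. Nearby channels then have nearby Stinespring isometries. Let $V_\theta$ be an analytic chart of the manifold of all isometries around this one.

Near the base point $\Phi_{s,t}$ is onto, so it has an analytic right inverse $\Phi^+_{s,t}$. Then
$$M(s,t)=I+\Phi^+_{s,t}\big(I-\Phi_{s,t}(I)\big) \tag{22}$$
solves (7), and Lemma 2 applies.

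If the span is not full, it omits some Hermitian $H$, since it is closed under adjoints. By (20), a family of index one passes through the channel. Every neighborhood contains an interval of this family, which has no exact program by Theorem 2. ∎

The $d$ Kraus operators $|0\rangle\langle i|$ have full span. By analyticity, so does almost every channel with $r\ge d$ Kraus operators. Theorem 3 therefore applies well beyond channels with a depolarizing component, which have $dd'$ independent Kraus operators.

### C. The criterion is complete for qubit channels

**Theorem 4.** *A regular one-parameter family with $d=d'=2$ has index $1$ or $\infty$. Thus it is either superefficient at every ordinary point, or it has a smooth exact program on every compact interval of ordinary points.*

*Proof.* Assume $m\ge2$. It is enough to solve (7) analytically on some subinterval, and we work in an interval of ordinary points. If some $\mathcal S_t$ is full, (22) is a solution.

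Otherwise, for each $t$ there is a nonzero Hermitian $Z$ orthogonal to $\mathcal S_t$. It is traceless, so we may take $Z=\operatorname{diag}(1,-1)$ in a suitable basis. Let $\mathcal K$ be the span of the Kraus operators at $t$. Then
$$\langle0|K^\dagger L|0\rangle=\langle1|K^\dagger L|1\rangle\qquad(K,L\in\mathcal K). \tag{23}$$
In particular $K\mapsto K|0\rangle$ is injective on $\mathcal K$, and $r\le2$.

If $r=1$, the channels are unitary, and $m\ge2$ says that $V_t'^\dagger V_t$ is a scalar. So $V_t$ is constant up to a phase, and (7) is solved by a phase.

Let $r=2$. By (23) there is a unitary $U$ with $K|1\rangle=UK|0\rangle$ for all $K\in\mathcal K$. Let $v_1,v_2$ be an orthonormal eigenbasis of $U$. The element of $\mathcal K$ sending $|0\rangle$ to $v_i$ has rank one. Hence $\mathcal K$ is spanned by $|v_1\rangle\langle a_1|$ and $|v_2\rangle\langle a_2|$ for some unit vectors $a_1,a_2$. The span $\mathcal S_t$ is then generated by the two projections $|a_i\rangle\langle a_i|$. It contains $I$, so $a_1\perp a_2$. We conclude that
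$$V_t\,a_i=v_i\otimes e_i\qquad(i=1,2),$$
where $e_1,e_2$ is a basis of $\mathbb C^2$.

The $a_i$ are eigenvectors of a nonscalar Hermitian matrix $\Phi_{t,t}(X)$. So on a subinterval they can be chosen analytic in $t$, and then so can $v_i$ and $e_i$. In the unknowns $\mu_{ij}=\langle e_i(s)|M(s,t)|e_j(t)\rangle$, equation (7) reads
$$\langle v_i(s)|v_j(t)\rangle\,\mu_{ij}(s,t)=\langle a_i(s)|a_j(t)\rangle,\qquad\mu_{ij}(t,t)=\langle e_i(t)|e_j(t)\rangle. \tag{24}$$
For $i=j$ it is solved by division. For $i\ne j$, the assumption $m\ge2$ says that it holds to first order in $s-t$, that is,
$$\langle v_i'|v_j\rangle\langle e_i|e_j\rangle=\langle a_i'|a_j\rangle. \tag{25}$$

Suppose $\langle v_1'|v_2\rangle\ne0$ at some point, in which case also $\langle v_2'|v_1\rangle\ne0$. Near that point, $\langle v_i(s)|v_j(t)\rangle$ is $s-t$ times a nonvanishing analytic function, and $\langle a_i(s)|a_j(t)\rangle$ is divisible by $s-t$. Their quotient $\mu_{ij}$ is analytic, and by (25) it has the required value on the diagonal.

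If instead $\langle v_1'|v_2\rangle\equiv0$, then $\langle a_1'|a_2\rangle\equiv0$ by (25). Both bases are then constant up to phases. Both sides of the first equation in (24) vanish for $i\ne j$, and we take $\mu_{ij}=\langle e_i(s)|e_j(t)\rangle$. ∎

One more output dimension already breaks the dichotomy. The isometry $|0\rangle\mapsto|0\rangle$, $|1\rangle\mapsto\cos\theta\,|1\rangle+\sin\theta\,|2\rangle$ has $V_s^\dagger V_t=\operatorname{diag}(1,\cos(s-t))$, so its index is $2$.

## VII. Realizing channels under a conservation law

Let $\mathcal N$ be a finite-dimensional channel. Let $H$ and $H'$ represent an additive conserved quantity on its input and output.

A *conserving realization* consists of separable spaces $\mathcal P,\mathcal Q$ with self-adjoint operators $H_P,H_Q$, an apparatus state $\sigma$ on $\mathcal P$, and an isometry $W:\mathbb C^d\otimes\mathcal P\to\mathbb C^{d'}\otimes\mathcal Q$ with
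$$We^{-i\theta(H+H_P)}=e^{-i\theta(H'+H_Q)}W\qquad(\theta\in\mathbb R). \tag{26}$$
Its error is the diamond distance between $\mathcal N$ and $\operatorname{tr}_{\mathcal Q}W(\,\cdot\otimes\sigma)W^\dagger$. Its *coherence cost*, as in [16], [18], is the Fisher information of the orbit $\sigma_\theta=e^{-i\theta H_P}\sigma e^{i\theta H_P}$. For a pure state this is four times the variance of $H_P$.

Let $m$ be the index of the regular family
$$\mathcal E_\theta(\rho)=e^{-i\theta H'}\,\mathcal N(e^{i\theta H}\rho e^{-i\theta H})\,e^{i\theta H'}. \tag{27}$$

**Theorem 5.** *The channel $\mathcal N$ has an exact conserving realization if and only if $m=\infty$. In that case the apparatus state can be pure, with all moments of $H_P$ finite. If $m<\infty$, the infimum of the coherence cost at error $\epsilon$ is of order $\epsilon^{-1/m}$.*

The link between conservation laws and programming is due to Marvian and Spekkens [23], and the construction below uses the standard quantum reference frame [24]. The new ingredient is Theorem 2.

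*Proof.* For the family (27) we have $\Phi_{s+u,t+u}(X)=e^{-iuH}\Phi_{s,t}(X)e^{iuH}$. Properties (a) and (b) of Lemma 3 can therefore be translated, and every point is ordinary.

By (26), the orbit $\sigma_\theta$ of a realization with error $\epsilon$ is a program with error $\epsilon$ for (27). Theorem 2 gives the necessity of $m=\infty$ and the lower bound on the cost.

Conversely, take the program (16) on $[-1,1]$, with processor $\mathcal G$ and error $\epsilon$. Here $\epsilon=0$ if $m=\infty$. After adding a fixed ancilla to the program space $\mathcal P_0$, write $\mathcal G$ as a unitary $W_0$ on $\mathbb C^d\otimes\mathbb C^{d'}\otimes\mathcal P_0$, with the output register starting in an eigenvector $e$ of $H'$.

On square-integrable functions $G$ from $\mathbb R$ to this space, define the unitary
$$(WG)(\tau)=e^{i\tau(H+H')}\,W_0\,e^{-i\tau(H+H')}\,G(\tau).$$
It commutes with the group $G(\tau)\mapsto e^{-i\theta(H+H')}G(\tau+\theta)$. Thus (26) holds with
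$$\mathcal P=\mathbb C^{d'}\otimes L^2(\mathbb R;\mathcal P_0),\qquad H_P=H'+i\partial_\tau,$$
$$\mathcal Q=\mathbb C^{d}\otimes L^2(\mathbb R;\mathcal P_0),\qquad H_Q=H+i\partial_\tau .$$

Fix a smooth real function $\kappa$ supported in $(-1,1)$ with $\int\kappa^2=1$. Prepare the apparatus in the state $e\otimes f$, where $f(\tau)=\kappa(\tau)\Psi_\tau$. The realized channel is
$$\rho\mapsto\int\kappa(\tau)^2\,e^{i\tau H'}\,\mathcal G\big(e^{-i\tau H}\rho e^{i\tau H}\otimes|\Psi_\tau\rangle\langle\Psi_\tau|\big)\,e^{-i\tau H'}\,d\tau .$$
By (27), each channel in this mixture is within $\epsilon$ of $\mathcal N$. The function $f$ is smooth with compact support, so all moments of $H_P$ are finite. The cost is at most $4\|f'\|^2\le C/h^2$, with $h$ as in Section V-C. This is finite for $m=\infty$ and is $O(\epsilon^{-1/m})$ otherwise. ∎

The operator $H_P$ above has spectrum $\mathbb R$, like a momentum. For $\epsilon>0$ we may restrict it to a large bounded spectral interval, which changes the state and its variance arbitrarily little. The same order of cost is therefore attained with bounded $H_P$.

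Consider now a measurement with effects $P_a$, whose pointer does not carry the conserved quantity, so that $H'=0$. Its Kraus span consists of the sums $\sum_aX_a$ with each $X_a$ acting within the support of $P_a$. By (20) and Theorem 5, *the measurement can be performed exactly if and only if every power of $H$ is such a sum.* For a projective measurement these sums form the commutant of the $P_a$, and we recover the WAY condition $[P_a,H]=0$. For general measurements it is not enough to test $H$ itself, as (21) shows.

The error in [18] is the worst-case purified distance $\eta=\max\sqrt{1-F^2}$. In that metric our cost is of order $\eta^{-2/m}$. Indeed, diamond error $\epsilon$ implies $\eta^2\le\epsilon$. Conversely, Lemma 1 used only that the Choi fidelity is at least $1-\epsilon/2$, which holds with $\epsilon=2\eta^2$.

The law $\eta^{-2}$ found in [16], [18] is thus the case $m=1$. Every other exponent $2/m$ occurs, even among Gibbs-preserving channels. To see this, let $\rho_\beta$ be the input Gibbs state, and give outcome $a$ of the measurement (21) the energy $-\beta^{-1}\ln\operatorname{tr}(P_a\rho_\beta)$. The measurement then preserves the Gibbs state, and the family (27) is unchanged.

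## VIII. Conclusions

We have shown that smooth exact programmability of a regular family is equivalent to the solvability of a linear equation. For one parameter, the order to which this equation can be solved decides whether any exact program exists. It also fixes the order of the Fisher information of approximate programs, their size to leading order when the index is finite, and the coherence cost under a conservation law. Superefficient estimation corresponds to failure at the first order, and programmability to success at all orders. These are the only possibilities for qubit channels, and in general they are the two ends of an infinite hierarchy.

Three questions are not settled here. We have not characterized the families whose exact programs can be finite-dimensional. Our cost estimates do not cover nonordinary points or points where the Kraus rank changes. For several parameters, Theorem 1 decides smooth exact programmability, but the optimal approximate cost when the equation fails remains to be found.
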